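# A Short Proof of Global Convergence of Gradient EM for Over-Parameterized Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Xu, Fazel and Du proved that randomly initialized gradient EM recovers a well-separated Gaussian mixture when the model is logarithmically over-parameterized. Their proof has a global phase and a local phase, each with its own machinery. We give a short, self-contained proof with a single phase. It rests on one observation: the likelihood ratio of the ground truth to the model, convolved with a Gaussian, is log-concave when the ground truth has one component. For a well-separated ground truth, this remains true near each center, up to an error that vanishes with the loss. The tangent-plane inequality then gives both the $O(1/T)$ and the $O(1/T^2)$ rates. The proof allows a constant stepsize. For a model with $n$ components in dimension $d$, a short additional argument lowers the required separation from order $\sqrt{dn}$ to order $\sqrt{d+\log n}$.

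## 1 Introduction

We consider learning a Gaussian mixture model (GMM) with identity covariances. Let $\phi_u$ be the density of $\mathcal N(u,I_d)$. The ground truth and the model are

$$
p_*=\sum_{\ell=1}^m\pi_\ell^*\phi_{\mu_\ell^*},\qquad p=\sum_{i=1}^n\pi_i\phi_{\mu_i}.
$$

**Gradient EM.** The EM algorithm (Dempster et al., 1977) repeatedly maximizes a lower bound on the log-likelihood. Gradient EM takes one gradient step on that bound instead. At the population level, this is a gradient step on $\mathrm{KL}(p_*\|p)$.

**Exact- and over-parameterized GMMs.** When $n=m\ge3$, randomly initialized gradient EM can fail even if the true means are far apart (Jin et al., 2016). Zhou et al. (2025) showed that extra components repair this failure. Theirs is the result we reprove.

**Theorem 1** (Informal version of Theorem 2). *If the true means are well separated and the model is logarithmically over-parameterized, then with high probability, population gradient EM with near-optimal weight updates converges from random initialization to the ground truth at rate $O(1/T^2)$.*

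**Main contributions.**

- We derive both gradient lower bounds needed for Theorem 1 from one concavity estimate that holds along the whole trajectory. Table 1 lists what it replaces.
- We show that the theorem holds for every stepsize up to $1/4$, and under a weaker separation condition (Theorem 3).

| Step | Zhou et al. (2025), version 2 | This paper |
|---|---|---|
| Gradient bound, large loss | Log-Sobolev inequality and entropy comparisons | Tangent-plane inequality |
| Gradient bound, small loss | Homotopy from $p_*$ to $p$ and $L^q$ remainder bounds | The same inequality |
| Cross terms | Ratio moment bounds, cell by cell | One overlap integral |
| Identifiability | Localized tests and their derivative estimates | The tests $1$, $\cos$, $\sin$ |
| Descent | Local Hessian bound | The classical EM bound |

*Table 1: Comparison of the two proofs.*

### 1.1 Related works

**The original proof.** We keep several ideas of Zhou et al. (2025):

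- the squared-distance potential and the form of the two gradient bounds;
- the three group-level moment errors, and their control by Pinsker's inequality and bounded test functions;
- the reweighting of the components that are close to a true center.

We do not invoke any of their lemmas. The new ingredient is the log-concavity argument.

**Over-parameterized gradient EM.** Initializing with about $m\log m$ data points goes back to Dasgupta and Schulman (2000). Xu et al. (2024) proved global convergence for $m=1$. Wang et al. (2026) accelerate the local phase with Polyak steps. Zhang et al. (2026) study a variant with one EM step on the weights per iteration, when $d$ is at least a large power of $n$. They show that separation $d^{1/2-\gamma}$ can fail, while separation $10\sqrt d$ suffices to reach loss $e^{-d/200}$.

**The gradient function.** The function $G$ below is, up to an additive constant, the gradient function of Lindsay (1983). Balanov and Bendory (2026) count its zeros to prove global convergence of EM in dimension one, with no separation condition and no rate. We are not aware of an earlier use of its log-concavity in the analysis of EM.

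## 2 Preliminaries

**Notation.** Write $\phi_\ell^*=\phi_{\mu_\ell^*}$, $\pi_{\min}^*=\min_\ell\pi_\ell^*>0$ and $\Delta=\min_{k\ne\ell}\|\mu_k^*-\mu_\ell^*\|$. Vector norms are Euclidean, including on $(\mathbb R^d)^n$. Integrals are over $x\in\mathbb R^d$ unless a domain is shown. The letters $c,C$ denote positive universal constants.

**KL loss and gradient function.** Define

$$
L(\pi,\mu)=\mathrm{KL}(p_*\|p),\qquad r=\frac{p_*}{p},\qquad G(u)=\int r\,\phi_u .
$$

Since $r$ grows at most exponentially, $G$ is smooth and positive. The numbers $\beta_i=\pi_iG(\mu_i)$ sum to one. Differentiating under the integral gives

$$
\partial_{\pi_i}L=-G(\mu_i),\qquad g_i:=\nabla_{\mu_i}L=-\beta_i\nabla\log G(\mu_i). \tag{1}
$$

**Algorithmic setup.** We analyze Algorithm 1 of Zhou et al. (2025). Draw $\mu_1^{(0)},\dots,\mu_n^{(0)}$ independently from $p_*$, and set $\pi_i^{(0)}=1/n$. Then repeat for $t=0,1,\dots$:

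1. Let $\pi^{(t+1)}$ be an $\varepsilon_\pi$-optimal minimizer of $L(\cdot,\mu^{(t)})$ over the probability simplex.
2. Set $\mu^{(t+1)}=\mu^{(t)}-\eta\nabla_\mu L(\pi^{(t+1)},\mu^{(t)})$.

As in that paper, $\varepsilon_\pi$-optimal means that the loss does not increase and that the dual gap $\max_{\bar\pi}\langle\nabla_\pi L,\pi-\bar\pi\rangle$ over the simplex is at most $\varepsilon_\pi$. By (1), the gap condition says exactly that

$$
G(\mu_i)\le1+\varepsilon_\pi\qquad\text{for all }i. \tag{2}
$$

We write $L_t=L(\pi^{(t)},\mu^{(t)})$.

**Assumption 1** (Separation). If $m\ge2$, then $\Delta\ge C_{\rm sep}\sqrt{dn}$ for a sufficiently large universal constant $C_{\rm sep}$.

**Classical tools.** We use Pinsker's inequality, $\|p-p_*\|_1\le\sqrt{2L}$. We also use the theorem of Prékopa (1973): *if the convolution of two log-concave functions on $\mathbb R^d$ is finite, then it is log-concave.*

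## 3 Main result

**Theorem 2** (Main result). *Let Assumption 1 hold, let $\delta\in(0,1)$, and suppose $n\ge\frac1{\pi_{\min}^*}\log\frac{2m}\delta$. There is $A_{\rm rate}=O(d^2n^2/\pi_{\min}^*)$ such that the following holds with probability at least $1-\delta$ over the initialization. For every $\varepsilon>0$, if $0<\eta\le\frac14$ and $\varepsilon_\pi\le\frac14\min\{\varepsilon,1\}$, then*

$$
L_T\le\varepsilon\qquad\text{for all}\quad T\ge\frac1\eta\min\left\{\frac{12dn}{\varepsilon},\ \frac{A_{\rm rate}}{\sqrt\varepsilon}\right\}. \tag{3}
$$

*Moreover, as $\varepsilon\to0$, the output mixing measure $\sum_i\pi_i\delta_{\mu_i}$ converges weakly to $\sum_\ell\pi_\ell^*\delta_{\mu_\ell^*}$. In every limit point of the outputs, each component has either $\pi_i=0$ or $\mu_i=\mu_\ell^*$ for some $\ell$.*

Theorem 2 contains the main theorem of Zhou et al. (2025). Their hypotheses on $\Delta$, $n$ and $\delta$ imply ours, and their polynomials $A_\eta$ and $A_\pi$ can be taken to be constants. To recover their iteration count, take the inverse-polynomial threshold $\varepsilon_0=(dn/A_{\rm rate})^2\le1$. Since $\varepsilon^{-1/2}\le\varepsilon_0^{-1/2}+\sqrt{1/\varepsilon-1/\varepsilon_0}$ for $\varepsilon<\varepsilon_0$, the bound in (3) is at most

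$$
\begin{cases}
\dfrac{12dn}{\eta\varepsilon},&\varepsilon\ge\varepsilon_0,\\[2ex]
\dfrac{dn}{\eta\varepsilon_0}+\dfrac{A_{\rm rate}}\eta\sqrt{\dfrac1\varepsilon-\dfrac1{\varepsilon_0}},&\varepsilon<\varepsilon_0.
\end{cases}
$$

Their statement leaves the polynomial $A_{\rm rate}$ unspecified. Their proof gives $\widetilde O(mnd^{3/2}/\pi_{\min}^*)$, which can be smaller than ours, but it requires $\eta=O(1/(dn))$.

**Weaker separation.** The following extension is not needed for Theorem 2.

**Theorem 3.** *In Theorem 2, replace Assumption 1 by $\Delta\ge C\sqrt{d+\log(2n/\delta)}$ with $C$ sufficiently large, and require $\varepsilon_\pi\le\min\{\varepsilon,1\}/(4n^2)$. Then the same conclusions hold with probability at least $1-2\delta$ and with $A_{\rm rate}=O\big(nd(d+\log(2n/\delta))/\pi_{\min}^*\big)$.*

## 4 Proof sketch: one-stage analysis

Let $S_\ell$ be the set of model components whose initial mean was drawn from the $\ell$-th true Gaussian. These groups never change. For $i\in S_\ell$, put $h_i=\mu_i-\mu_\ell^*$. The theorem follows from a deterministic statement about a single point $(\pi,\mu)$.

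**Proposition 4** (Gradient lower bounds). *There is a universal constant $C_0$ with the following property. Suppose every $S_\ell$ is nonempty, $n\ge1/\pi_{\min}^*$, and (2) holds with $\varepsilon_\pi\le1$. Suppose also that $B$ satisfies*

$$
\max_i\|h_i\|\le B,\qquad B^2\ge\max\{4,d,\log(4n)\},\qquad \Delta\ge C_0B\ \text{ if }m\ge2.
$$

*Then, with $K=2560\,ndB^2/\pi_{\min}^*$,*

$$
\langle g,h\rangle\ge\tfrac34L-\varepsilon_\pi
\qquad\text{and}\qquad
\sqrt K\,L^{1/4}\|g\|\ge\tfrac34L-\varepsilon_\pi. \tag{4}
$$

The first bound makes $\|h\|$ decrease. This keeps the hypotheses valid and gives the $1/T$ rate. The second bound gives the $1/T^2$ rate.

### 4.1 One true component

Suppose $m=1$. Then $-\log r$ is a log-sum-exp of affine functions, so $r$ is log-concave. By Prékopa's theorem, so is $G=r*\phi_0$. Hence

$$
\log G(\mu_1^*)\le\log G(\mu_i)-\langle\nabla\log G(\mu_i),h_i\rangle.
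$$

The left side is at least $L$ by Jensen's inequality, and $\log G(\mu_i)\le\varepsilon_\pi$ by (2). Therefore

$$
\langle g_i,h_i\rangle\ge\beta_i(L-\varepsilon_\pi)\qquad\text{for each }i.
$$

Summing over all components gives the first bound in (4). Summing only over those within distance of order $L^{1/4}$ of $\mu_1^*$, which carry most of the weight, gives the second.

### 4.2 Cross terms

For general $m$, put $\hat\pi_\ell=\sum_{i\in S_\ell}\pi_i$ and define the moment error

$$
D=\sum_{\ell=1}^m\Big(|\hat\pi_\ell-\pi_\ell^*|+\Big\|\sum_{i\in S_\ell}\pi_ih_i\Big\|+\sum_{i\in S_\ell}\pi_i\|h_i\|^2\Big).
$$

Near $\mu_\ell^*$, we compare $r$ with the likelihood ratio $r_\ell$ of group $\ell$ alone, which is log-concave. Their difference is small for two reasons: distinct groups barely overlap, and both ratios equal $1$ when $D=0$. One algebraic identity captures both effects and gives $\nabla^2\log G\preceq e^{-c\Delta^2}D\,I$.

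After summing over components, the tangent-plane inequality loses only $e^{-c\Delta^2}D^2$. Identifiability bounds $D^2$ by a polynomial times $L$. The error is thus a small fraction of $L$ at every scale, so one stage suffices.

Appendices A–C prove Proposition 4, Appendix D proves Theorem 2, and Appendix E proves Theorem 3.

## 5 Conclusion

Approximate log-concavity of the gradient function accounts for both convergence rates of over-parameterized gradient EM. We have treated the population algorithm and have not revisited the separate finite-sample theorem of Zhou et al. (2025). Our argument depends on the weight condition (2). It would be interesting to replace that condition by a single EM step on the weights.

## Appendix A. Additional background and preliminaries

### A.1 The EM bound

**Lemma A.1.** *For all $(\pi,\mu)$ and $0<\eta\le1$,*

$$
L(\pi,\mu-\eta g)\le L(\pi,\mu)-\tfrac\eta2\|g\|^2.
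$$

*In particular, $\|g\|^2\le2L$.*

*Proof.* Let $\psi_i=\pi_i\phi_{\mu_i}/p$, so that $g_i=\int p_*\psi_i\,(\mu_i-x)$. Let $p^+$ be the mixture with weights $\pi$ and means $\mu+w$. By Jensen's inequality,

$$
-\log\frac{p^+}p=-\log\sum_i\psi_i\,e^{\langle x-\mu_i,w_i\rangle-\|w_i\|^2/2}\le\sum_i\psi_i\Big(\langle\mu_i-x,w_i\rangle+\tfrac12\|w_i\|^2\Big).
$$

Integrating against $p_*$ gives $L(\pi,\mu+w)\le L+\langle g,w\rangle+\frac12\|w\|^2$. Take $w=-\eta g$. The last claim follows from $\eta=1$ and nonnegativity of the loss. ∎

### A.2 Gaussian estimates

From here through Appendix C, we assume the hypotheses of Proposition 4.

The symbol $\tau$ denotes a quantity of the form $e^{CB^2-c\Delta^2}$, where $c,C$ may change between occurrences. If $m=1$, then $\tau=0$. Each of $d,m,n,B,1/\pi_{\min}^*$ is at most $e^{B^2}$, so $\tau$ absorbs any fixed polynomial in them. It occurs finitely many times, and we choose $C_0$ large enough that each occurrence is as small as required.

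Define

$$
p_\ell=\sum_{i\in S_\ell}\pi_i\phi_{\mu_i},\qquad p_\ell^*=\pi_\ell^*\phi_\ell^*,\qquad f_\ell=p_\ell-p_\ell^*,\qquad W_\ell(x)=e^{B^2+B\|x-\mu_\ell^*\|}.
$$

We have $\phi_u/\phi_\ell^*=\exp(\langle x-\mu_\ell^*,u-\mu_\ell^*\rangle-\frac12\|u-\mu_\ell^*\|^2)$ and $B\ge2$. So whenever $\|u-\mu_\ell^*\|\le B$,

$$
W_\ell^{-1}\le\phi_u/\phi_\ell^*\le W_\ell,\qquad 1+B+\|x-u\|\le W_\ell. \tag{A.1}
$$

**Lemma A.2.** *For every $\ell$ and every $k\ne\ell$,*

$$
|f_\ell|\le D\,W_\ell^3\phi_\ell^*,\qquad \int(W_kW_\ell)^9\sqrt{\phi_k^*\phi_\ell^*}\le\tau.
$$

*Proof.* For $\|u-\mu_\ell^*\|\le B$, (A.1) gives $\|\nabla_u^2\phi_u\|_{\rm op}\le(1+\|x-u\|^2)\phi_u\le W_\ell^3\phi_\ell^*$. Taylor expansion in $u$ at $\mu_\ell^*$ therefore yields

$$
\Big|f_\ell-(\hat\pi_\ell-\pi_\ell^*)\phi_\ell^*-\Big\langle x-\mu_\ell^*,\sum_{i\in S_\ell}\pi_ih_i\Big\rangle\phi_\ell^*\Big|\le W_\ell^3\phi_\ell^*\sum_{i\in S_\ell}\pi_i\|h_i\|^2.
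$$

This proves the first bound.

For the second, let $s=\|\mu_k^*-\mu_\ell^*\|\ge\Delta$ and $z=(\mu_k^*+\mu_\ell^*)/2$. Then $\sqrt{\phi_k^*\phi_\ell^*}=e^{-s^2/8}\phi_z$. By the AM–GM inequality,

$$
(W_kW_\ell)^9\le e^{18B^2+9Bs+18B\|x-z\|}\le e^{CB^2+s^2/16+\|x-z\|^2/4}.
$$

Since $\int e^{\|x-z\|^2/4}\phi_z=2^{d/2}$, the integral is at most $e^{CB^2-s^2/16}$. ∎

## Appendix B. Identifiability

**Lemma B.1.** $D\le20\,dB^2\sqrt L$.

*Proof.* **Step 1: one group.** Fix $\ell$ and a unit vector $v$. Put $s_i=\langle v,h_i\rangle/B\in[-1,1]$, and let sums run over $i\in S_\ell$. Integrate $f_\ell$ against $1$, and against the cosine and sine of $\langle v,x-\mu_\ell^*\rangle/B$. The three integrals are

$$
\hat\pi_\ell-\pi_\ell^*,\qquad e^{-1/(2B^2)}\Big(\sum\pi_i\cos s_i-\pi_\ell^*\Big),\qquad e^{-1/(2B^2)}\sum\pi_i\sin s_i.
$$

Each has absolute value at most $\|f_\ell\|_1$. Hence $\sum\pi_i(1-\cos s_i)\le3\|f_\ell\|_1$ and $|\sum\pi_i\sin s_i|\le2\|f_\ell\|_1$. On $[-1,1]$ we have $|s-\sin s|\le s^2/3\le1-\cos s$, so

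$$
\sum\pi_is_i^2\le9\|f_\ell\|_1,\qquad\Big|\sum\pi_is_i\Big|\le5\|f_\ell\|_1.
$$

Sum the first bound over $v$ in an orthonormal basis, and maximize the second over $v$. This gives

$$
D\le(1+5B+9dB^2)\sum_\ell\|f_\ell\|_1\le12\,dB^2\sum_\ell\|f_\ell\|_1.
$$

**Step 2: separating the groups.** Let $V_\ell$ be the Voronoi cell of $\mu_\ell^*$ among the true means. Outside $V_\ell$ we have $\phi_\ell^*\le\sum_{k\ne\ell}\sqrt{\phi_k^*\phi_\ell^*}$, so Lemma A.2 gives $\int_{V_\ell^c}|f_\ell|\le\tau D$. Inside $V_\ell$ we use $|f_\ell|\le|p-p_*|+\sum_{k\ne\ell}|f_k|$. With Pinsker's inequality, these give

$$
\sum_\ell\|f_\ell\|_1\le\|p-p_*\|_1+2\sum_\ell\int_{V_\ell^c}|f_\ell|\le\sqrt{2L}+\tau D.
$$

Thus $D\le17dB^2\sqrt L+\tau D$, and the claim follows. ∎

## Appendix C. Gradient lower bounds

### C.1 Cross terms

Put $r_\ell=p_\ell^*/p_\ell$ and $\hat\beta_\ell=\sum_{i\in S_\ell}\beta_i$.

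**Lemma C.1.** *For every $\ell$ we have $\hat\pi_\ell\ge\pi_\ell^*/4$, so $r_\ell$ is well defined. Moreover,*

$$
|\hat\beta_\ell-\pi_\ell^*|\le\int|r-r_\ell|\,W_\ell^3\phi_\ell^*\le\tau D.
$$

*Proof.* Write $p_\ell=\hat\pi_\ell q$, where $q$ is a convex combination of the $\phi_{\mu_i}$ with $i\in S_\ell$. If $\hat\pi_\ell=0$, take any such combination.

The ball $\|x-\mu_\ell^*\|\le2B$ has $\phi_\ell^*$-mass at least $3/4$, by Markov's inequality. Its points are within $3B$ of the means in $S_\ell$ and at least $\Delta-3B$ from all other model means. So $p\le(\hat\pi_\ell+\tau)q$ on this ball. By (2),

$$
2\ge\int rq\ge\pi_\ell^*\int\phi_\ell^*\,\frac qp\ge\frac{3\pi_\ell^*}{4(\hat\pi_\ell+\tau)}.
$$

Hence $\hat\pi_\ell\ge\pi_\ell^*/4\ge e^{-B^2}\ge W_\ell^{-1}$. Together with (A.1), this gives

$$
p_\ell\ge\frac{\phi_\ell^*}{W_\ell^2},\qquad p\ge\sqrt{p_kp_\ell}\ge\frac{\sqrt{\phi_k^*\phi_\ell^*}}{W_kW_\ell}.
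$$

Now use the identity

$$
r-r_\ell=\sum_{k\ne\ell}\frac{p_k^*f_\ell-p_\ell^*f_k}{p\,p_\ell}.
$$

By Lemma A.2, the $k$-th numerator has absolute value at most $D(W_kW_\ell)^3\phi_k^*\phi_\ell^*$. Therefore

$$
|r-r_\ell|\,W_\ell^3\phi_\ell^*\le D\sum_{k\ne\ell}(W_kW_\ell)^9\sqrt{\phi_k^*\phi_\ell^*},
$$

and the right side has integral at most $\tau D$. Finally, $\hat\beta_\ell-\pi_\ell^*=\int(r-r_\ell)p_\ell$ and $p_\ell\le W_\ell\phi_\ell^*$. ∎

### C.2 Approximate log-concavity

**Lemma C.2.** *If $\|u-\mu_\ell^*\|\le B$, then $\nabla^2\log G(u)\preceq\tau D\,I$.*

*Proof.* The function

$$
-\log r_\ell(x)=\log\sum_{i\in S_\ell}\frac{\pi_i}{\pi_\ell^*}\,e^{\langle x-\mu_\ell^*,h_i\rangle-\|h_i\|^2/2}
$$

is convex and $B$-Lipschitz. Let $G_\ell=r_\ell*\phi_0$. By Prékopa's theorem, $\log G_\ell$ is concave. It is also $B$-Lipschitz, because convolution preserves the inequality $r_\ell(x+w)\le e^{B\|w\|}r_\ell(x)$.

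Fix a unit vector $v$ and write $y=\langle v,x-u\rangle$. For every $b\in\mathbb R$,

$$
\int\big((y-b)^2-1\big)r\,\phi_u=\partial_v^2G-2b\,\partial_vG+b^2G\ \ge\ G\,\partial_v^2\log G,
$$

with equality when $b=\partial_v\log G$. Here $G$ and its derivatives are evaluated at $u$. The same holds for $r_\ell$ and $G_\ell$.

Choose $b=\partial_v\log G_\ell(u)$. Then $|b|\le B$, and the integral with $r_\ell$ in place of $r$ equals $G_\ell\,\partial_v^2\log G_\ell\le0$. Subtracting it and applying (A.1) and Lemma C.1, we get

$$
G\,\partial_v^2\log G\le\int\big((y-b)^2-1\big)(r-r_\ell)\phi_u\le\int|r-r_\ell|\,W_\ell^3\phi_\ell^*\le\tau D.
$$

It remains to divide by $G(u)$. Since $p\le(2\pi)^{-d/2}$, Jensen's inequality gives

$$
G(u)\ge\pi_\ell^*\int\phi_\ell^*\,e^{-\|x-u\|^2/2}\ge\pi_\ell^*e^{-(d+B^2)/2}\ge e^{-2B^2}.
$$

So the factor $1/G(u)$ is absorbed into $\tau$. ∎

### C.3 Proof of Proposition 4

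For $i\in S_\ell$, apply Lemma C.2 on the segment from $\mu_i$ to $\mu_\ell^*$:

$$
\log G(\mu_\ell^*)\le\log G(\mu_i)-\langle\nabla\log G(\mu_i),h_i\rangle+\tau D\|h_i\|^2.
$$

By (2), $\log G(\mu_i)\le\varepsilon_\pi$ and $\beta_i\le2\pi_i$. Multiplying by $\beta_i$, and using (1) and $\pi_i\|h_i\|^2\le D$, we obtain

$$
\langle g_i,h_i\rangle\ge\beta_i\big(\log G(\mu_\ell^*)-\varepsilon_\pi\big)-\tau D^2. \tag{C.1}
$$

Jensen's inequality gives $\sum_\ell\pi_\ell^*\log G(\mu_\ell^*)\ge\int p_*\log r=L$, and Lemma B.1 lets us replace $\tau D^2$ by $\tau L$. Hence, for any coefficients $a_i\in[0,4]$ such that $\sum_{i\in S_\ell}a_i\beta_i=\pi_\ell^*$ for every $\ell$,

$$
\sum_ia_i\langle g_i,h_i\rangle\ge(1-\tau)L-\varepsilon_\pi. \tag{C.2}
$$

Since $D\le2+B+B^2$, Lemma C.1 gives $\hat\beta_\ell\ge\pi_\ell^*/2$. We now make two choices of coefficients.

**All components.** Take $a_i=\pi_\ell^*/\hat\beta_\ell$ for $i\in S_\ell$. By Lemma C.1, $|a_i-1|\le\tau D$. So the left side of (C.2) differs from $\langle g,h\rangle$ by at most $\tau D\|g\|\|h\|$. This is at most $\tau L$, by Lemmas A.1 and B.1 and $\|h\|\le B\sqrt n$. The first bound in (4) follows.

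**Close components.** Call $i$ *close* if $\|h_i\|^2\le8D/\pi_{\min}^*$. Since $\sum_i\beta_i\|h_i\|^2\le2D$, the other components have total $\beta$-weight at most $\pi_{\min}^*/4$. So the close components of $S_\ell$ have total $\beta$-weight $b_\ell\ge\pi_\ell^*/4$.

Take $a_i=\pi_\ell^*/b_\ell$ for close $i\in S_\ell$, and $a_i=0$ otherwise. By Cauchy–Schwarz and Lemma B.1, the left side of (C.2) is at most

$$
4\|g\|\sqrt{8nD/\pi_{\min}^*}\le\sqrt K\,L^{1/4}\|g\|.
$$

The second bound in (4) follows. ∎

## Appendix D. Proof of the main result, Theorem 2

Set $B^2=6dn$, $C_{\rm sep}=\sqrt6\,C_0$ and $A_{\rm rate}=16K$. The hypothesis on $n$ implies $n\ge1/\pi_{\min}^*$: this is trivial for $m=1$, and $\log(2m/\delta)>1$ otherwise.

**Initialization.** The probability that some $S_\ell$ is empty is at most $me^{-n\pi_{\min}^*}\le\delta/2$. The vector $h^{(0)}$ is standard Gaussian in $\mathbb R^{dn}$. Markov's inequality applied to $e^{\|h^{(0)}\|^2/4}$ gives

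$$
\Pr\big(\|h^{(0)}\|^2>6dn\big)\le2^{dn/2}e^{-3dn/2}\le e^{-n}\le\delta/2.
$$

Assume that neither bad event occurs.

**Convergence.** Let $\bar L_t$ and $g^{(t)}$ be the loss and the gradient in $\mu$ at $(\pi^{(t+1)},\mu^{(t)})$. By the weight rule and Lemma A.1, $L_{t+1}\le\bar L_t\le L_t$ for all $t$.

Suppose $L_T>\varepsilon$, and let $t<T$. Then $\bar L_t>\varepsilon\ge4\varepsilon_\pi$. If $\max_i\|h_i^{(t)}\|\le B$, Proposition 4 gives

$$
\langle g^{(t)},h^{(t)}\rangle\ge\frac{\bar L_t}2,\qquad\|g^{(t)}\|^2\ge\frac{\bar L_t^{3/2}}{4K}.
$$

With Lemma A.1 and $\eta\le1/4$, these imply

$$
\|h^{(t+1)}\|^2\le\|h^{(t)}\|^2-\eta\bar L_t+2\eta^2\bar L_t\le\|h^{(t)}\|^2-\tfrac\eta2\bar L_t, \tag{D.1}
$$

$$
L_{t+1}\le\bar L_t\Big(1-\frac{\eta\,\bar L_t^{1/2}}{8K}\Big). \tag{D.2}
$$

By (D.1) and induction, $\|h^{(t)}\|\le B$ for all $t\le T$. So both inequalities hold for every $t<T$.

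Summing (D.1) gives $\eta\sum_{t<T}\bar L_t\le12dn$, and hence $T<12dn/(\eta\varepsilon)$.

Next, $L_{t+1}>0$, and $(1-s)^{-1/2}\ge1+s/2$ for $s<1$. So (D.2) gives

$$
L_{t+1}^{-1/2}\ge\bar L_t^{-1/2}+\frac\eta{16K}\ge L_t^{-1/2}+\frac\eta{A_{\rm rate}}.
$$

Summing gives $T<A_{\rm rate}/(\eta\sqrt\varepsilon)$. This proves (3).

**Recovery.** By Pinsker's inequality, the characteristic functions of the two mixing measures differ at $\omega\in\mathbb R^d$ by at most $e^{\|\omega\|^2/2}\sqrt{2L}$. Lévy's continuity theorem gives weak convergence as $\varepsilon\to0$. Every limit point of the outputs therefore satisfies $\sum_i\pi_i\delta_{\mu_i}=\sum_\ell\pi_\ell^*\delta_{\mu_\ell^*}$, which is the last claim.

Such limit points exist if each run stops when it first reaches loss $\varepsilon$. Indeed, $\|h\|\le B$ before the last step, and that step has length at most $\sqrt{2L_0}$. ∎

## Appendix E. Weaker separation: proof of Theorem 3

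Proposition 4 needs only $\max_i\|h_i\|\le B$. It therefore suffices to maintain this bound in Appendix D with a smaller $B$. Put

$$
R^2=2d+4\log(2n/\delta),\qquad B^2=14R^2.
$$

**Initialization.** In addition to the two events of Appendix D, require $\max_i\|h_i^{(0)}\|\le R$. This fails with probability at most $n2^{d/2}e^{-R^2/4}\le\delta$. Pick one $i_\ell\in S_\ell$ for each $\ell$. Initially $p\ge\frac1n\sum_\ell\pi_\ell^*\phi_{\mu_{i_\ell}}$, so joint convexity of KL gives $L_0\le\log n+R^2/2$.

**One component.** Consider a point that satisfies the hypotheses of Proposition 4 and has $L>\varepsilon$. Summing $\beta_i\le(1+\varepsilon_\pi)\pi_i$ over $i\notin S_\ell$ and using Lemma C.1, we get

$$
\hat\pi_\ell\le\hat\beta_\ell+\varepsilon_\pi\le\pi_\ell^*+\varepsilon_\pi+\tau D.
$$

Jensen's inequality gives $\int r_\ell\phi_\ell^*\ge(\int\phi_\ell^*/r_\ell)^{-1}=\pi_\ell^*/\hat\pi_\ell$. By Lemma C.1 again,

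$$
G(\mu_\ell^*)\ge\pi_\ell^*/\hat\pi_\ell-\tau D\ge1-n\varepsilon_\pi-\tau D.
$$

Since $n\varepsilon_\pi\le1/4$, it follows that $\log G(\mu_\ell^*)\ge-2n\varepsilon_\pi-\tau D$. If $\|h_i\|\ge1$, then $\beta_i\le\min\{1,2D\}$. In that case (C.1) and Lemma B.1 give

$$
\langle g_i,h_i\rangle\ge-3n\varepsilon_\pi-\tau D^2\ge-L/n. \tag{E.1}
$$

**Induction.** Suppose $L_T>\varepsilon$, and that $\max_i\|h_i\|\le B$ has held up to some time $t<T$. In each step $s\le t$, the quantity $\max\{2,\|h_i\|^2\}$ increases by at most

$$
2\eta\bar L_s/n+2\eta^2\|g^{(s)}\|^2.
$$

This follows from (E.1) if $\|h_i\|\ge1$, and from $\|h_i-\eta g_i\|^2\le2+2\eta^2\|g_i\|^2$ otherwise.

By (D.1), the first terms sum to at most $24d$. By Lemma A.1, the second terms sum to at most $4\eta L_0\le L_0$. Hence

$$
\|h_i^{(t+1)}\|^2\le R^2+24d+\log n+R^2/2\le B^2.
$$

So (D.1) and (D.2) hold for all $t<T$, and we conclude as in Appendix D with $A_{\rm rate}=16K$. ∎
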